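# Tight Limits on Threat-Specific Bounds for Worst-Case DP-SGD against Record-level Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk that DP-SGD poses to a training record can be bounded through its differential privacy (DP) curve, or by analyzing the attack of interest directly. We determine how much the direct route can gain, for bounds that must hold for every loss function and an attacker who knows the other records.

We prove that DP-SGD is a universal channel. Take any mechanism on one record that has $M$ outputs and obeys the privacy curve of $T$ steps of DP-SGD, at any sampling rate. For a suitable loss, DP-SGD reproduces this mechanism within total variation $\delta$, for all values of the record at once. It needs its noise divided by a large absolute constant, and $O(T\log\log(M/\delta))$ steps. No threat-specific bound can therefore improve on the best DP-based bound by more than this overhead.

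For full-batch training we find the exact asymptotic overhead. At a fixed Gaussian DP level, with error $1/M$ and at least $(\ln\ln M)^2$ steps, dividing the noise by $(\tfrac12+o(1))\sqrt{\ln\ln M}$ suffices for every threat with $M$ possible guesses. An explicit threat shows that this factor is necessary.

## 1 Introduction

A trained model can threaten a record in many ways. An attacker may try to detect its presence, infer an attribute, reconstruct it approximately, or rule out some of its possible values. DP-SGD [1] answers all of these with one privacy curve, which is then converted into a bound for the threat at hand [4, 15, 22].

Cherubin et al. [9] proposed to skip the conversion. They treat DP-SGD as a channel from the secret to the noisy gradients, and bound each threat directly. They also met an obstacle: without assumptions on the gradients, their attribute inference bound cannot improve on their membership bound. That observation concerns two secret values. It leaves open whether richer threats admit direct bounds far stronger than anything DP implies.

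**Why the direct route might win.** With two hypotheses, the privacy curve determines the channel up to postprocessing [6, 10, 14]. With more, it does not. DP compares each value of the record with the record's absence, and leaves the joint structure of the output distributions free. DP-SGD looks much more rigid, since a record can only add a bounded vector to Gaussian noise. Swanberg et al. [22] likewise suggest that a Gaussian-specific analysis might tighten their generic bounds.

**Our approach.** We ask which channels DP-SGD can imitate. If it can imitate every channel allowed by a privacy curve, then every attack allowed by that curve is an attack on DP-SGD. In our construction, the attacker runs a tournament among random candidate outputs, and the record's gradient biases the matches. Our contributions are as follows.

- **Universality (Theorem 5).** At every sampling rate, DP-SGD simulates every finite channel that obeys its privacy curve, within error $\delta$. The cost is a constant factor in noise and a factor $O(\log\log(M/\delta))$ in steps. For an $(\varepsilon,\delta/2)$-DP run, $M$ can be replaced by $e^\varepsilon$, so the cost need not depend on the threat.
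- **The exact price of using DP (Theorem 7).** For full-batch training at a fixed Gaussian DP level and accuracy $1/M$, the largest noise factor that a direct analysis can save is $(\frac12+o(1))\sqrt{\ln\ln M}$.
- **Reach of the results (Section 5).** They hold for smooth non-convex losses and an attacker who sees only the final weights. They do not extend to joint properties of several records.

These results concern the worst case over losses and model dimensions. Our losses are contrived, and we do not restrict analyses that use the data or the architecture. Our constants are too large for numerical calibration.

## 2 Background and Preliminaries

### 2.1 DP-SGD

We write DP-SGD$(p,\sigma,T)$ for $T$ steps with Poisson sampling rate $p$, noise multiplier $\sigma$ and clipping norm 1. The attacker knows all records except one. That record is $z_s$ for a secret $s$ in a finite set $\mathbb S$, or it is absent, which we write as $s=\perp$.

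Give the attacker a seed $\omega$ containing the initial weights and the sampling decisions for the known records. Subtracting their gradients and dividing by $\sigma$ leaves
$$G_t=\frac{B_t}{\sigma}\,g_t(s,\omega,G_1,\dots,G_{t-1})+Z_t,\qquad t=1,\dots,T. \tag{1}$$
Here $B_t\sim\mathrm{Bernoulli}(p)$ and $Z_t\sim\mathcal N(0,I_d)$ are independent, $\|g_t\|\le1$, and $g_t(\perp,\cdot)=0$.

A *gradient strategy* is any choice of a finite dimension $d$, a real-valued seed independent of $s$, and measurable maps $g_t$ of this form. The attacker outputs a randomized function of $(\omega,G)$. Proposition 8 shows that every strategy arises, to any accuracy, from an actual loss function.

### 2.2 Threat Models

A *channel* $W$ assigns to each $s\in\mathbb S\cup\{\perp\}$ a distribution $W_s$ on a finite set $\mathbb O$. DP-SGD$(p,\sigma,T)$ **$\delta$-simulates** $W$ if one strategy and one attacker produce an output within total variation $\delta$ of $W_s$, for every $s\in\mathbb S\cup\{\perp\}$.

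Following quantitative information flow [2], a *threat* consists of a prior $\pi$ on $\mathbb S$, a set $\mathbb O$ of guesses, and a gain $\gamma:\mathbb S\times\mathbb O\to[0,1]$. The *risk* of a channel is $\sum_{s,o}\pi_sW_s(o)\gamma(s,o)$.

Both games of [9] have $\gamma(s,o)=\mathbf 1[s=o]$. Approximate reconstruction [4] has $\gamma(s,o)=\mathbf 1[o\text{ is close to }z_s]$. For a fixed prior and a 0/1 gain, the error ratio underlying Bayes security [8] is proportional to one minus the risk.

Let $\mathcal R_{\rm SGD}(p,\sigma,T)$ be the supremum of the risk over all strategies and attackers. It is the best bound that any data-independent analysis of the threat can prove.

### 2.3 The bound obtained through DP

Let $Q=\mathcal N(0,I_T)$ and $P_\sigma=\big((1-p)\mathcal N(0,1)+p\,\mathcal N(1/\sigma,1)\big)^{\otimes T}$. The privacy curve of DP-SGD is
$$F(q)=F_{p,\sigma,T}(q)=\max\{P_\sigma(E):Q(E)=q\}.$$
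It is one minus the $f$-DP trade-off function. It is concave, and $F(q)\ge q$. For $p=1$ it equals $F_\mu(q)=\Phi(\Phi^{-1}(q)+\mu)$, where $\mu=\sqrt T/\sigma$ and $\Phi$ is the normal distribution function.

A channel is **$F$-private** if
$$W_s(E)\le F(W_\perp(E))\quad\text{for all }s\in\mathbb S,\ E\subseteq\mathbb O. \tag{2}$$
Applying (2) to complements gives the guarantee in the opposite direction. Every channel obtained from (1) is $F$-private [10, 23].

Let $\mathcal R_{\rm DP}(p,\sigma,T)$ be the largest risk of an $F$-private channel, so that $\mathcal R_{\rm SGD}\le\mathcal R_{\rm DP}$. It is the value of a concave program:
$$\mathcal R_{\rm DP}=\max_{W_\perp}\ \sum_s\pi_s\int_0^1F\big(W_\perp\{o:\gamma(s,o)>x\}\big)\,dx.$$
Indeed, (2) bounds each level set of the gain. These sets are nested, so concavity of $F$ allows equality on all of them at once. Jensen's inequality relaxes this value to the bound $F(\text{best blind gain})$ of Kulynych et al. [15].

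## 3 Proof Strategy and Main Result

| Symbol | Meaning |
|---|---|
| $M$ | Number of outputs or guesses |
| $F$ | Privacy curve to be matched |
| $U_1,\dots,U_n$ | Labels of the candidates (smaller is better) |
| $H(q)$ | Probability that the winner's label is at most $q$ |

**Looking ahead.** We proceed in three steps.

1. We reduce the simulation of all $F$-private channels to a single selection problem.
2. We solve that problem with a tournament, whose rounds can be analyzed separately.
3. We show that a few rounds suffice to dominate $F$ at every relevant scale.

Proofs are in the appendix.

### 3.1 From Channels to Selection

In a *selection protocol*, $n$ candidates have independent labels that are uniform on $[0,1]$. A controller sees the labels and chooses the gradients in (1). A selector sees the noisy gradients, but not the labels, and names a winner. The two may share coins. Let $H$ be the distribution function of the winner's label.

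**Lemma 1.** *Let $\delta_0,\delta_1\in[0,1]$. Suppose a selection protocol on DP-SGD$(p,\sigma',T')$ has $H(q)\ge F(q)-\delta_1$ for all $q\in[\delta_0/M,\,1-\delta_0/M]$. Then DP-SGD$(p,\sigma',T')$ $(\delta_0+\delta_1)$-simulates every $F$-private channel with at most $M$ outputs.*

The number of secrets plays no role in this condition.

### 3.2 From Selection to Tournaments

A *tournament* maintains a shrinking pool of candidates, and gives each candidate its own gradient coordinate. Each round uses fresh steps of (1) to compute a score for every pool member, from that member's coordinate. A prescribed number of top scorers survive. A round may also have a threshold: if the top score reaches it, that candidate wins immediately.

Without the controller, the scores in a round are i.i.d. and continuous. The controller only ever raises the score of the best pool member or lowers the score of the worst.

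**Lemma 2.** *Index the scores in each round by rank within the current pool. Raising the best member's score, or lowering the worst member's score, never increases the winner's label.*

We may therefore bound $H$ from below by switching off any of the controller's actions.

### 3.3 Universality of DP-SGD

We run DP-SGD with noise $\rho\sigma$, for a small constant $\rho$, and use $T$ steps per round. Let $L=dP_{\rho\sigma}/dQ$. The *p-value* of a coordinate with observations $y\in\mathbb R^T$ is $V(y)=Q\{L\ge L(y)\}$. It is uniform under $Q$. The controller *marks* one candidate by using that candidate's unit vector as the gradient throughout the round.

Rounds are numbered $j=k,k-1,\dots,0$. Round $j$ starts with $n_j=2^{2^j}$ candidates, keeps $\lfloor\sqrt{n_j}\rfloor$ of them, and has threshold $1-n_j^{-2}$.

- Even rounds *promote*: scores are $1-V$, and the best member is marked.
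- Odd rounds *demote*: scores are $V$, and the worst member is marked.

We compare this tournament with $F$ using the odds ratio of two events,
$$\mathrm{OR}(A,D)=\frac{\Pr[A\cap D]\,\Pr[A^c\cap D^c]}{\Pr[A\cap D^c]\,\Pr[A^c\cap D]}.$$
Gaussian noise limits odds ratios, by forward and reverse hypercontractivity.

**Proposition 3** (Nelson [19], Borell [7]; see [17] for the formulation with sets). *Let $X,Y$ be $\rho$-correlated standard Gaussian vectors, with $0\le\rho<1$. If $\Pr[X\in E]=a$ and $\Pr[Y\in E']=b$, then*
$$(ab)^{1/(1-\rho)}\le\Pr[X\in E,\ Y\in E']\le(ab)^{1/(1+\rho)}.$$

The tournament, in contrast, produces large odds ratios. Consider the *neutral experiment*, in which all p-values are independent and uniform. Let $V_j$ be the marked p-value of round $j$, drawn even if the tournament has already ended. Put
$$A=\{\text{winner's label}\le q\},\qquad D_j=\{V_j\le u\},\qquad H_j(q,u)=\Pr[A\mid D_j].$$

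**Lemma 4.** *There are absolute constants $c\in(0,1)$ and $n_*\ge16$ such that the following hold.*

1. *If $x=\min\{q,1-q,u,1-u\}\ge1/n_k$, then some round $j$ has $\mathrm{OR}(A,D_j)\ge x^{-c}$.*
2. *If round $j$ promotes, $n_j\ge n_*$, $u\le n_j^{-2}$ and $q>n_j^{-1/2}$, then $1-H_j(q,u)\le4(1-q)/n_j$.*

**Main result.** Combining these two statements gives universality.

**Theorem 5.** *There is an absolute integer constant $K$ with the following property. Let $p\in(0,1]$, $\sigma>0$, $T\ge1$ and $\delta\in(0,1)$. Let $F=F_{p,\sigma,T}$, and let $\varepsilon\ge0$ satisfy $F(q)\le e^\varepsilon q+\delta/2$ for all $q$. Then DP-SGD$(p,\sigma/K,JT)$ $\delta$-simulates every $F$-private channel with $M$ outputs, where*
$$J=\Big\lceil\log_2\log_2\frac{2\min\{M,e^\varepsilon\}}{\delta}\Big\rceil+K.$$

Simulating the channel that attains $\mathcal R_{\rm DP}$ gives the consequence for threats.

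**Corollary 6.** *With the same notation, every threat with $M$ guesses satisfies*
$$\mathcal R_{\rm SGD}(p,\sigma,T)\le\mathcal R_{\rm DP}(p,\sigma,T)\le\mathcal R_{\rm SGD}(p,\sigma/K,JT)+\delta.$$

Suppose a data-independent analysis certifies some level of risk for a threat. Then the DP curve certifies the same level, up to $\delta$, for a run with $K$ times the noise and $J$ times fewer steps. For fixed $\varepsilon$ and $\delta$, both factors are constants shared by all threats.

**Related work.** Tightness of the DP analysis for membership inference was studied by Nasr et al. [18]. Hayes et al. [13] gave a reconstruction bound for DP-SGD and an attack that nearly matches it empirically. Direct bounds for single threats continue to appear [11], while [15, 22] convert DP curves into bounds for broad classes of threats. Theorem 5 supplies a converse that covers all finite record-level threats together.

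Selecting among shared random candidates is a standard method in channel simulation [12], and has been used to compress private mechanisms [5, 16]. There, the encoder sends a message of its own design. Here it must act through the subsampled Gaussian noise of (1), and must match both tails of the privacy curve.

## 4 Full-Batch Training

For $p=1$, the privacy curve depends only on $\mu=\sqrt T/\sigma$, so we write $\mathcal R_{\rm DP}(\mu)$. Condition (2) then implies the substitution guarantee, namely $2\mu$-Gaussian DP between any two secrets. Adding that guarantee would not change $\mathcal R_{\rm DP}$.

**Theorem 7.** *Fix $\mu>0$ and $\eta\in(0,\frac12)$. For all sufficiently large $M$ the following hold, where $\mu'=\sqrt{T'}/\sigma'$.*

*(a) If $\mu'\ge(\frac12+\eta)\mu\sqrt{\ln\ln M}$ and $T'\ge(\ln\ln M)^2$, then DP-SGD$(1,\sigma',T')$ $\frac1M$-simulates every $F_\mu$-private channel with at most $M$ outputs. Hence every threat with at most $M$ guesses has*
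$$\mathcal R_{\rm SGD}(1,\sigma',T')\ge\mathcal R_{\rm DP}(\mu)-1/M.$$

*(b) There is a threat with a 0/1 gain, at most $M$ secrets and at most $M$ guesses such that, for all $\sigma',T'$ with $\mu'\le(\frac12-\eta)\mu\sqrt{\ln\ln M}$,*
$$\mathcal R_{\rm SGD}(1,\sigma',T')<\mathcal R_{\rm DP}(\mu)-1/M$$
*and*
$$1-\mathcal R_{\rm SGD}(1,\sigma',T')\ge(\ln M)\,\big(1-\mathcal R_{\rm DP}(\mu)\big).$$

Part (b) shows that a direct analysis can beat the best DP-based bound by an unbounded factor in noise. It also shows that the order of $J$ in Theorem 5 is optimal at $\delta=1/M$.

The threat in (b) is an *exclusion* attack. The secret is a small set of items, and the attacker must name an item outside it. Failures are rare even for a blind attacker. The gain from a direct analysis is thus small in absolute terms, but large in an error ratio such as Bayes security.

**Where the constant comes from.** The following heuristic guides both proofs. Suppose a tournament spends a fraction $\tau(h)\,dh$ of its steps at pool sizes near $e^h$. The controller can then make a set of probability $e^{-\ell}$ less likely by a factor $\exp\big(\mu'\int_0^\ell\sqrt{2\tau(h)}\,dh\big)$. Gaussian DP allows a factor $\exp(\mu\sqrt{2\ell})$. Matching the two for all $\ell\le\ln M$ forces $\tau(h)=\mu^2/(4\mu'^2h)$. The condition $\int\tau=1$ then gives $\mu'^2\approx\frac14\mu^2\ln\ln M$.

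The proof of (b) applies this accounting to the conditional distribution of the final guess, so it covers every strategy and every attacker.

## 5 Inference-time Attackers and Joint Secrets

**Inference-time attackers.** Our strategies depend on the history, and our attackers read the whole transcript. Neither feature is needed, because the known records can store the history in the weights. This idea comes from work on hidden-state membership inference [3, 21].

**Proposition 8.** *Suppose DP-SGD$(p,\sigma,T)$ $\delta$-simulates $W$, and let $\delta'>\delta$. There are a compactly supported $C^\infty$ loss, a dataset $\mathcal D$, a learning rate and a random initialization with the following property. When DP-SGD$(p,\sigma,T)$ is run on $\mathcal D\cup\{z_s\}$, or on $\mathcal D$ if $s=\perp$, one fixed function of the final weights is within total variation $\delta'$ of $W_s$, for every $s$.*

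The loss is non-convex, and we do not bound its smoothness constant or $|\mathcal D|$. Over this class of losses, Corollary 6 and Theorem 7 therefore also hold for the inference-time attacker discussed in [9].

**Joint secrets.** The restriction to one unknown record is essential. Suppose $k$ records hold independent uniform bits $s_i\in\{\pm1\}$, and the attacker wants their product. Consider releasing $\mu s_1\cdots s_k+\mathcal N(0,1)$, with an absent record counted as 0. This mechanism is $\mu$-Gaussian DP under addition and removal. Its advantage, twice the success probability minus one, is $2\Phi(\mu)-1$. That is of order $\mu$ for small $\mu$, and DP-SGD leaks exponentially less.

**Proposition 9.** *For full-batch DP-SGD with $\sqrt T/\sigma=\mu$ and any loss, the advantage in guessing $s_1\cdots s_k$ is at most $(ek\mu^2)^{k/2}$. If $\mu\le1/e$ and $k=\lfloor(e\mu)^{-2}\rfloor$, it is at most $e^{-k/2}$.*

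## 6 Conclusion

For one record and arbitrary losses, the privacy curve nearly determines everything DP-SGD can leak. A threat-specific analysis gains at most a constant factor in noise and a doubly logarithmic factor in steps. For full batches, the largest gain at accuracy $1/M$ is asymptotically $\frac12\sqrt{\ln\ln M}$ in noise.

Larger improvements must come from outside this model. They can use the data or the loss, assume a weaker attacker, or concern secrets spread over several records. The turn to data-dependent bounds that [9] made for attribute inference is thus needed for every record-level threat, if one keeps the informed attacker and unrestricted losses. Good constants at practical parameters remain open.

## A Proofs

### Proof of Lemma 1

Replace every $W_s$, including $W_\perp$, by $(1-\delta_0)W_s+\delta_0\,\mathrm{Unif}(\mathbb O)$. This changes each distribution by at most $\delta_0$. It preserves (2), because $F$ is concave and $F(q)\ge q$. Every nonempty proper subset of $\mathbb O$ now has $W_\perp$-probability in $[\delta_0/M,1-\delta_0/M]$.

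The seed contains independent samples $o_1,\dots,o_n$ from $W_\perp$ and independent uniform variables $\tau_1,\dots,\tau_n$. The attacker runs the selector and outputs the winner's sample. Under $\perp$ the winner's index is independent of the samples, so the output has law $W_\perp$.

For a total order $\prec$ on $\mathbb O$, define
$$U_i=W_\perp\{o:o\prec o_i\}+\tau_iW_\perp(o_i).$$
These labels are independent and uniform. Let $W^\prec$ be the output law when the controller uses them. For every nonempty proper initial segment $E$ of the order,
$$W^\prec(E)=H(W_\perp(E))\ge F(W_\perp(E))-\delta_1\ge W_s(E)-\delta_1.$$

Given $h:\mathbb O\to[0,1]$, order the outputs by decreasing $h$. Integrating over level sets gives $\mathbb E_{W^\prec}h\ge\mathbb E_{W_s}h-\delta_1$. By the minimax theorem, one distribution over orders achieves this for all $h$ simultaneously. The resulting mixture is within total variation $\delta_1$ of $W_s$.

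Add to the seed one such random order for each $s$, drawn independently of everything else. Record $z_s$ plays the controller for its own order. The attacker's rule does not depend on $s$. ∎

### Proof of Lemma 2

Let rank 1 be the best. For round $j$, let $\iota_j(i)$ be the $i$-th smallest surviving rank. If the round ends the tournament, let $\iota_j$ be the constant map whose value is the winner's rank. Each $\iota_j$ is nondecreasing and depends only on that round's rank-indexed scores. The winner's rank in the initial pool is $\iota_k\circ\dots\circ\iota_0(1)$. It suffices to show that neither action increases any value of $\iota_j$.

Raising the score of rank 1 changes nothing, or puts rank 1 in place of another survivor, or makes $\iota_j\equiv1$.

Lowering the score of the last rank changes nothing, or replaces it by a better survivor, or cancels its immediate win. In the last case $\iota_j$ was previously as large as possible. ∎

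Each round uses fresh noise that is exchangeable across coordinates. Indexing this noise by rank therefore does not change the law of the tournament.

### Proof of Lemma 4

Write $D=D_j$. In the neutral experiment $\Pr[A]=q$, and Lemma 2 gives $\Pr[A\mid D]\ge q\ge\Pr[A\mid D^c]$. Hence
$$\mathrm{OR}(A,D)\ge\max\Big\{\frac{\Pr[A\mid D]}{q},\ \frac{q}{\Pr[A\mid D^c]},\ \frac{1-q}{\Pr[A^c\mid D]}\Big\}. \tag{3}$$

Consider a promoting round $j$, and put $n=n_j$. The tournament ends before this round with probability at most $\sum_{i>j}1/n_i\le2/n^2$. In that case the winner's label is uniform and independent of $V_j$. Otherwise the pool consists of $n$ independent uniform labels.

Given that round $j$ is reached and $V_j=v$, let $w(v)$ be the probability that the marked candidate eventually wins. Then $w$ is nonincreasing and $\int_0^1w=1/n$. The other members are equally likely to win, so
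$$\Pr[A\mid V_j=v,\ \text{reached}]=w(v)\,a+(1-w(v))\,a', \tag{4}$$
where $a=1-(1-q)^n$ and $a'=(nq-a)/(n-1)$. We use the elementary bounds
$$\tfrac12\min\{nq,1\}\le a\le nq,\qquad a'\le nq^2,\qquad1-a'\le2(1-q).$$
In the next two paragraphs, $n$ is at least a large absolute constant $n_*$.

*Suppose $q\le n^{-2}$.* Put $v_0=n^{-1/4}$. If $v\ge v_0$, the marked candidate can win only if fewer than $\sqrt n$ other p-values lie below $v$. A Chernoff bound gives $w(v)\le n^{-2}$.

- If $u\ge v_0$, then (4) gives $\Pr[A\mid D^c]\le2q/n^2+q/n+q/n\le3q/n$.
- If $u<v_0$, then $\int_0^{v_0}w\ge1/(2n)$. By monotonicity, the average of $w$ over $[0,u]$ is at least $1/(2nv_0)$. Hence $\Pr[A\mid D]\ge\frac12\cdot\frac{nq}{2}\cdot\frac1{2nv_0}=qn^{1/4}/8$.

*Suppose $u\le n^{-2}$.* On $D$ the marked score reaches the threshold. The marked candidate then wins unless another p-value is smaller, so $w(v)\ge1-nu\ge1-1/n$.

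- If $q\le n^{-1/2}$, then $\Pr[A\mid D]\ge\frac18\min\{nq,1\}\ge q\sqrt n/8$.
- If $q>n^{-1/2}$, then
$$\Pr[A^c\mid D]\le(1-q)\Big(\frac2{n^2}+(1-q)^{n-1}+\frac2n\Big)\le\frac{4(1-q)}n.$$

The last inequality is part 2. By (3), all four cases give
$$\mathrm{OR}(A,D_j)\ge n_j^{1/4}/8 \tag{5}$$
for a promoting round with $n_j\ge n_*$ and $\min\{q,u\}\le n_j^{-2}$.

Now replace every label $U$ by $1-U$, and every p-value $V$ in round $j$ by $1-V$. This turns a demoting round into a promoting one. It complements both events, which preserves the odds ratio. The orientation of the other rounds is irrelevant in the neutral experiment. So (5) also holds for a demoting round with $n_j\ge n_*$ and $\min\{1-q,1-u\}\le n_j^{-2}$.

Let $x\le x_0$, a small absolute constant. Take the largest $j$ of the required parity with $n_j\le x^{-1/2}$. This round exists because $x\ge1/n_k$. It has $n_j>x^{-1/8}$ because $n_{j+2}=n_j^4$. By (5), $\mathrm{OR}\ge x^{-1/32}/8\ge x^{-1/64}$.

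If $x>x_0$, use round 0. It is reached with probability at least $\frac12$, and has $w(v)=1-v$ and $a-a'=2q(1-q)$. By (4),
$$\Pr[A\mid D]-q\ge\tfrac12q(1-q)(1-u).$$
Thus $\mathrm{OR}\ge1+x_0^2/2\ge x_0^{-c}\ge x^{-c}$ for a small enough $c\le1/64$. ∎

### Proof of Theorem 5

Take $K\ge11/c$ and $\rho=1/K$, and put $N=2\min\{M,e^\varepsilon\}/\delta$. Let $k-1$ be the smallest even index with $n_{k-1}>\max\{N^2,n_*\}$. The tournament has $k+1\le\log_2\log_2N+O(1)$ rounds, which is at most $J$ when $K$ is large. Unused steps get zero gradient.

We claim that
$$H(q)\ge F(q)-1/N\qquad\text{for }q\in[1/N,\,1-1/N]. \tag{6}$$

*The marked p-value.* In each round the marked coordinate has law $P_{\rho\sigma}$. The other coordinates are independent of it and have law $Q$. The likelihood ratio $L$ is strictly increasing in each variable, so its law is atomless and it is almost surely a nonincreasing function of $V$.

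The marked p-value therefore has a nonincreasing density on $[0,1]$. Any such density is a mixture of the uniform densities on $[0,u]$, with $u$ drawn from some law $\lambda$ on $(0,1]$. We may thus draw $u_0,\dots,u_k$ independently from $\lambda$, and take the marked p-value of round $j$ to be uniform on $[0,u_j]$.

*Reduction to one round.* By Lemma 2, replacing all but one of the $u_j$ by 1 can only lower the probability of $A$. Hence $H(q)\ge\mathbb E\max_jH_j(q,u_j)$.

Each $H_j(q,\cdot)$ is nonincreasing, so for every $y$ the sets $\{u:H_j(q,u)>y\}$ are nested. It follows that
$$\Pr\big[\max_jH_j(q,u_j)>y\big]\ge\max_j\lambda\{u:H_j(q,u)>y\}=\lambda\{u:\max_jH_j(q,u)>y\}.$$
Integrating over $y$ gives
$$H(q)\ge\int\max_jH_j(q,u)\,\lambda(du). \tag{7}$$

*The target curve.* If $Y\sim P_{\rho\sigma}$ and $Z\sim Q$ are independent, then $\rho Y+\sqrt{1-\rho^2}\,Z\sim P_\sigma$. Let $E$ attain $F(q)$. Decomposing $P_{\rho\sigma}$ with the same $\lambda$ gives
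$$F(q)=\int\tilde H(q,u)\,\lambda(du),\qquad\tilde H(q,u)=\Pr[X\in E\mid V(Y)\le u], \tag{8}$$
where $X,Y$ are now $\rho$-correlated standard Gaussians. The two events in (8) have probabilities $q$ and $u$.

Let $x=\min\{q,1-q,u,1-u\}$. Apply Proposition 3 to the four intersections of these events and their complements. Their odds ratio is at most
$$\big(q(1-q)u(1-u)\big)^{-2\rho/(1-\rho^2)}\le x^{-11\rho}\le x^{-c}.$$

*Comparison.* There are three ranges of $u$.

- If $u\in[1/n_k,1-1/n_k]$, Lemma 4(1) gives a round whose odds ratio is at least as large. For fixed marginals, the odds ratio increases with the probability of the intersection. Hence $H_j(q,u)\ge\tilde H(q,u)$.
- If $u<1/n_k=n_{k-1}^{-2}$, Lemma 4(2) gives $H_{k-1}(q,u)\ge1-4/n_{k-1}\ge1-1/N$.
- If $u>1-1/n_k$, then $\tilde H(q,u)\le q/u\le q+1/N\le H_0(q,u)+1/N$.

Together with (7) and (8), this proves (6).

If $M\le e^\varepsilon$, apply Lemma 1 with $\delta_0=\delta_1=\delta/2$. Otherwise, $F(q)\le\delta$ for $q<1/N$, and $H(q)\ge q\ge1-\delta$ for $q>1-1/N$. So $H\ge F-\delta$ on all of $[0,1]$, and Lemma 1 applies with $\delta_0=0$. ∎

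### Proof of Theorem 7(a)

We use the Gaussian tail estimate
$$\Phi\big(\Phi^{-1}(e^{-\ell})+a\big)=e^{-\ell}\exp\big((a+o(1))\sqrt{2\ell}\big)\qquad(a\in\mathbb R\text{ fixed},\ \ell\to\infty). \tag{9}$$
Put $N=M^2$. By Lemma 1 with $\delta_0=1/M$ and $\delta_1=0$, it suffices to obtain $H\ge F_\mu$ on $[1/N,1-1/N]$.

*The tournament.* We choose a small $\xi\in(0,\frac1{10})$, then a large $\ell_0$, then a large $b_0$. All three depend only on $\mu$ and $\eta$. Define
$$\ell_j=(1+\xi)^j\ell_0,\qquad n_j=\lceil e^{\ell_j}\rceil,\qquad d_j=\ell_j-\ell_{j-1}=\xi\ell_{j-1}.$$
Let $k$ be the least index with $\ell_k\ge\ln N$. Round $j\ge1$ reduces the pool from $n_j$ to $n_{j-1}$, and round 0 keeps one candidate. There are no thresholds.

Scores are independent standard normals, with three kinds of shift.

- In every round $j\ge1$, the worst member is shifted by $-b$, where $b=\dfrac{\mu\sqrt\xi}{2(1-3\xi)}$.
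- A public coin picks $j^*\ge1$ with $\Pr[j^*=j]=2^{-j}$. If $j^*\le k$, the best member in round $j^*$ is shifted by $b'=4\mu/\sqrt\xi$.
- In round 0, the best member is shifted by $b_0$.

*Cost.* A round with shift vector $y$ takes $m=\lceil\sigma'^2\|y\|^2\rceil$ steps. The gradient is $\sigma'y/\sqrt m$, and the score vector is $m^{-1/2}\sum_tG_t$. The squared norms of the shifts add up to at most
$$kb^2+b'^2+b_0^2=\big(\tfrac14+O(\xi)\big)\mu^2\ln\ln M+O_{\mu,\eta}(1).$$
For small $\xi$ and large $M$, this is at most $(1-\eta)\mu'^2$. The tournament then needs at most $(1-\eta)T'+k+1$ steps. This is at most $T'$, because $k=O_\xi(\ln\ln M)$ and $T'\ge(\ln\ln M)^2$.

*One round.* From now on, $o(1)$ tends to 0 as $\ell_0\to\infty$, uniformly in $j$, $q$ and $M$. Suppose only one member of round $j\ge1$ is shifted, by a fixed amount $a$. Put $\phi=n_{j-1}/n_j$.

By Chernoff bounds, the $n_{j-1}$-th highest of the other scores lies between $\Phi^{-1}(1-2\phi)$ and $\Phi^{-1}(1-\phi/2)$, except with probability $e^{-\Omega(n_{j-1})}$. This error is negligible, since $n_{j-1}\ge e^{d_j}$. By (9), the shifted member survives with probability
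$$\frac{n_{j-1}}{n_j}\exp\big((a+o(1))\sqrt{2d_j}\big). \tag{10}$$

For the two tails, take $\ell\in[\ell_0/\xi^2,\ln N]$ and let $i$ be the largest index with $\ell_i\le(1-\xi)\ell$. Then $1\le i\le k$ and $\ell_i\ge(1-\xi)^2\ell$.

*The case $q=1-r$ with $r=e^{-\ell}$.* Call a label bad if it exceeds $q$. Switch off everything except the negative shifts in rounds $1,\dots,i$. The pool of round $i$ then has independent uniform labels. Let $X$ count its bad labels.

If $X=1$, the bad candidate is the worst member for as long as it survives. By (10), it wins with probability $n_i^{-1}\exp(-(b+o(1))S)$, where $S=\sum_{j=1}^i\sqrt{2d_j}$. If $X\ge2$, Lemma 2 bounds the probability of a bad winner by $X/n_i$.

We have $\Pr[X=1]\le n_ir$ and $\mathbb E[X\mathbf 1_{X\ge2}]\le\mathbb E[X(X-1)]\le n_i^2r^2$. Therefore
$$1-H(q)\le r\big(e^{-(b+o(1))S}+2e^{-\xi\ell}\big).$$
Since $\sqrt{\ell_j}-\sqrt{\ell_{j-1}}\le\frac12\sqrt{\xi d_j}$,
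$$S\ge\frac2{\sqrt\xi}\big(\sqrt{2\ell_i}-\sqrt{2\ell_0}\big)\ge\frac{2(1-2\xi)}{\sqrt\xi}\sqrt{2\ell}.$$
Hence
$$1-H(q)\le r\exp\Big(-\Big(\frac{1-2\xi}{1-3\xi}\,\mu+o(1)\Big)\sqrt{2\ell}\Big).$$
By (9), this is less than $\Phi(\Phi^{-1}(r)-\mu)=1-F_\mu(q)$ when $\ell_0$ is large.

*The case $q=e^{-\ell}$.* Switch off everything except the shift $b'$. The event $j^*=i$ has probability $2^{-i}=e^{-o(\sqrt\ell)}$, since $i=O_\xi(\ln\ell)$. The pool of round $i$ contains a label at most $q$ with probability at least $n_iq/2$.

On $j^*=i$, the best member survives round $i$ with probability (10) for $a=b'$. It then wins with probability $1/n_{i-1}$. Since $d_i\ge\xi\ell/4$,
$$H(q)\ge q\exp\big((2\mu+o(1))\sqrt{2\ell}\big).$$
By (9), this exceeds $F_\mu(q)$ when $\ell_0$ is large.

*The remaining values of $q$.* These lie in $I=[e^{-\ell_0/\xi^2},\,1-e^{-\ell_0/\xi^2}]$. We first check that $1-(1-q)^{n_0}>F_\mu(q)$ on $I$ for large $\ell_0$. Put $q_1=\Phi(-\mu)$.

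- If $q\le1/n_0$, the left side is at least $qe^{\ell_0}/2$. The right side is $qe^{O(\sqrt{\ell_0})}$ by (9).
- If $1/n_0\le q\le q_1$, the left side is at least $1-1/e$ and the right side is at most $\frac12$.
- If $q\ge q_1$, then $1-F_\mu(q)\ge(1-q)^{C_\mu}$ for a constant $C_\mu$, by continuity and (9). It suffices that $n_0>C_\mu$.

Now fix $\ell_0$, and keep only the shift in round 0. As $b_0\to\infty$, the resulting curve converges to $1-(1-q)^{n_0}$, uniformly in $q$ and independently of $M$. Since $I$ is compact, some finite $b_0$ gives $H\ge F_\mu$ on $I$. ∎

### Proof of Theorem 7(b)

Here $o(1)$ refers to $M\to\infty$, uniformly over strategies and attackers. We use martingale representation, the Itô–Tanaka formula and the occupation times formula [20, Chapters V and VI].

*The threat.* Let $n=2^k$ be the largest power of two with $n^3\le M$. Then $\ln k=\ln\ln M+O(1)$. The guesses are the elements of the field $\mathbb F_n$. Put $i_0=\lceil(\ln k)^3\rceil$. For each *level* $i\in\{i_0,\dots,k\}$, define
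$$r_i=2^{-i},\qquad\ell_i=i\ln2,\qquad\alpha_i=\Phi(\Phi^{-1}(r_i)-\mu),$$
and fix a set $E_i\subset\mathbb F_n$ of size $nr_i$.

A secret is a triple $s=(i,a,b)$ with $a,b\in\mathbb F_n$ and $a\ne0$. There are at most $kn^2\le M$ secrets. The attacker fails exactly when the guess lies in
$$\mathcal E_s=\{o:ao+b\in E_i\}.$$
The prior gives level $i$ probability $\zeta/\alpha_i$, where $\zeta=(\sum_i1/\alpha_i)^{-1}$. Given the level, $(a,b)$ is uniform.

Let $W_\perp$ be uniform. Let $W_s$ spread mass $\alpha_i$ uniformly on $\mathcal E_s$, and the remaining mass uniformly on its complement. The curve of this pair is the polygon with one interior vertex, at $(1-r_i,F_\mu(1-r_i))$. By concavity, $W$ is $F_\mu$-private. Each level contributes $\zeta$ to its failure probability, so
$$1-\mathcal R_{\rm DP}(\mu)\le k\zeta,\qquad\text{and}\qquad k\zeta\ge\alpha_k=n^{-1-o(1)}\ge1/M. \tag{11}$$

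*Martingales.* Fix a strategy and an attacker, and work under $\perp$. Write $G_t=\sqrt{T'}\,(Y_{t/T'}-Y_{(t-1)/T'})$ for a standard Brownian motion $Y$ on $[0,1]$. Let $\mathcal F_t$ be its filtration, with the seed and the attacker's coins included at time 0.

Let $O$ be the guess, and put $w_o(t)=\Pr[O=o\mid\mathcal F_t]$. Then $dw_o=\langle y_o,dY\rangle$ for square-integrable processes $y_o$. Moreover $\sum_ow_o=1$ and $\sum_oy_o=0$. The likelihood ratio of secret $s$ against $\perp$ satisfies
$$\ln L_s=\int_0^1\langle h_s,dY\rangle-\frac12\int_0^1\|h_s\|^2dt,$$
where $h_s$ is predictable and $\|h_s\|\le\mu'$.

For every bounded measurable $\psi\ge0$,
$$\mathbb E\int_0^1\sum_o\psi(w_o)\|y_o\|^2dt\le2\int_0^1\psi(x)\,dx. \tag{12}$$
To see this, let $\varphi(w)=\int_0^1\min\{w,x\}\psi(x)\,dx$. Then $\varphi''=-\psi$ almost everywhere, and $0\le\varphi(w)\le w\int\psi$. By the Itô–Tanaka formula, the term for $o$ in (12) equals
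$$2\,\mathbb E[\varphi(w_o(0))-\varphi(w_o(1))]\le2\,\mathbb Ew_o(0)\int\psi.$$
Summing over $o$ proves (12).

*Failure at one level.* Let $s$ be a uniform secret of level $i$, independent of everything above, and write $r=r_i$. Each point lies in $\mathcal E_s$ with probability $r$. Each pair of distinct points lies in it with the same probability $r(nr-1)/(n-1)\in[0,r^2]$.

The attacker's failure probability at level $i$ is $e_i=\mathbb E[L_s\mathbf 1_{O\in\mathcal E_s}]$. Apply Jensen's inequality conditionally on $O\in\mathcal E_s$, and then the Itô isometry. This gives
$$e_i\ge r\exp\big(-\tfrac12\mu'^2-\mu'\Lambda_i\big),\qquad\Lambda_i=\frac1r\,\mathbb E\int_0^1\Big\|\sum_{o\in\mathcal E_s}y_o\Big\|\,dt. \tag{13}$$

At time $t$, let $\mathcal H=\{o:w_o(t)>r\}$. Average over $s$, using the triangle inequality on $\mathcal H$ and the second moment on its complement. Since $\sum_oy_o=0$, we obtain
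$$\frac1r\,\mathbb E_s\Big\|\sum_{o\in\mathcal E_s}y_o\Big\|\le\sum_{o\in\mathcal H}\|y_o\|+\Big(\frac1r\sum_{o\notin\mathcal H}\|y_o\|^2\Big)^{1/2}+\Big\|\sum_{o\in\mathcal H}y_o\Big\|.$$

By Cauchy–Schwarz and (12) with $\psi=\mathbf 1_{[0,r]}$, the second term contributes at most $\sqrt2$ to $\Lambda_i$.

For the third term, consider $S_t=\sum_o(w_o(t)-r)_+\in[0,1]$. By Tanaka's formula, $S-S_0$ is the sum of $\int\langle\sum_{o\in\mathcal H}y_o,dY\rangle$ and an increasing process. Itô's formula for $S^2$ then gives
$$\mathbb E\int_0^1\Big\|\sum_{o\in\mathcal H}y_o\Big\|^2dt\le\mathbb ES_1^2\le1.$$
So the third term contributes at most 1, and
$$\Lambda_i\le m_i+3,\qquad m_i=\mathbb E\int_0^1\sum_o\|y_o\|\,\mathbf 1[w_o>2^{-i}]\,dt. \tag{14}$$

*The levels share one budget.* Put $c_i=i^{-1/2}-(i+1)^{-1/2}$ and $\chi(w)=\sum_{i=i_0}^kc_i\mathbf 1[w>2^{-i}]$. Then $\chi=0$ on $[0,2^{-k}]$, and $\chi\le i^{-1/2}$ on $(2^{-i},2^{1-i}]$. Use Cauchy–Schwarz with $\sum_ow_o=1$, followed by (12) with $\psi(x)=\chi(x)^2/x$:
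$$\sum_ic_im_i=\mathbb E\int_0^1\sum_o\chi(w_o)\|y_o\|\,dt\le\Big(2\int_0^1\frac{\chi(x)^2}x\,dx\Big)^{1/2}\le\sqrt{2\ln2\,(1+\ln k)}.$$
On the other hand, $c_i\sqrt i\sim1/(2i)$, so
$$\sum_ic_i\sqrt{2\ell_i}=\sqrt{2\ln2}\,\big(\tfrac12+o(1)\big)\ln k.$$
Some level $i$ therefore has $m_i\le(2+o(1))\sqrt{2\ell_i}/\sqrt{\ln k}$.

At that level, $\mu'm_i\le(1-2\eta+o(1))\,\mu\sqrt{2\ell_i}$. Also $\frac12\mu'^2+3\mu'=O(\ln k)=o(\sqrt{\ell_i})$, by the choice of $i_0$. Combining (9), (13) and (14) gives
$$e_i/\alpha_i\ge\exp\big((2\eta+o(1))\,\mu\sqrt{2\ell_i}\big)\ge k^3.$$
This level alone contributes at least $k^3\zeta$ to the failure probability. Hence $1-\mathcal R_{\rm SGD}\ge k^3\zeta$. Both claims follow from (11), since $k^2\ge\ln M>2$ for large $M$. ∎

### Proof of Proposition 8

Include the attacker's coins in the seed, which we may take to be uniform on $[0,1]$. Put $x_0=0$ and $x_t=\sigma(G_1+\dots+G_t)$.

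*Discretization.* Take refining finite grid partitions of $[0,1]$ and of $\mathbb R^d$ that generate the Borel sets. Replace each $g_t(s,\cdot)$ by its conditional expectation under $\perp$, given the cells of $\omega,x_1,\dots,x_{t-1}$. This preserves the norm bound.

By martingale convergence, the likelihood ratios of the new strategies converge almost surely to the original ones. By Scheffé's lemma, the transcript laws converge in total variation. The attacker's rule is likewise a limit in probability of rules that depend only on cells. This holds under $\perp$, and hence under each $s$ by absolute continuity.

So, at arbitrarily small cost, we may assume that everything depends only on cells. At a further arbitrarily small cost, we may assume that each $x_t$ falls in one of finitely many disjoint closed boxes, obtained by shrinking the bounded cells. For $x_0$, use one box around the origin.

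*The loss.* A *history* $h$ at time $t$ lists the cell of $\omega$ and the boxes of $x_0,\dots,x_{t-1}$. Give the finitely many histories distinct codes $y_h\in(0,1)$, with disjoint closed intervals $I_h$ around them.

The weights are $(x,y)\in\mathbb R^d\times\mathbb R$, and $\mathcal D$ consists of $m$ identical records. Consider the region where $x$ lies in box $\mathcal C$ and $y/(pm)\in I_h$. Let $h'$ be $h$ extended by $\mathcal C$. On this region we make all losses linear:

- the loss of $z_s$ has gradient $(-g_{t+1}(s,h'),\,0)$;
- the loss of each known record has gradient $(0,\,y_h-y_{h'})$.

These gradients have norm at most 1, so they are not clipped. The regions are disjoint and compact, so smooth cutoffs extend the losses to compactly supported $C^\infty$ functions.

*The run.* Choose the learning rate so that each update subtracts the noisy gradient sum. Start from $(0,pm\,y_h)$, where $h$ is the cell of $\omega$. While the weights stay in the regions above, $x$ evolves as $x_t$. Each step changes $y/(pm)$ by
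$$\frac{\mathrm{Bin}(m,p)}{pm}\,(y_{h'}-y_h)+\frac{\mathcal N(0,\sigma^2)}{pm},$$
which tends to $y_{h'}-y_h$ in probability as $m\to\infty$.

For large $m$, the code therefore stays in the correct interval at all $T$ steps, except with arbitrarily small probability. The final weights then determine all the cells, and hence the attacker's output. ∎

### Proof of Proposition 9

Condition on the seed. Write the gradient of record $i$ at step $t$ as $c_{t,i}+s_iv_{t,i}$. Both vectors depend only on the past transcript, and $\|v_{t,i}\|\le1$.

For a fixed transcript, its density $f_s$ is a product of Gaussian densities, and extends to an entire function of $s\in\mathbb C^k$. This extension satisfies
$$|f_s|\le f_{\operatorname{Re}s}\,\exp\big(\tfrac12\mu^2\|\operatorname{Im}s\|_1^2\big),$$
and $f_{\operatorname{Re}s}$ is a probability density.

The optimal advantage is $\|\mathbb E_s[s_1\cdots s_kf_s]\|_{L^1}$. The expectation inside the norm equals the average of $\partial_1\cdots\partial_kf_s$ over $[-1,1]^k$. Cauchy's formula on a polydisc of radius $R$ bounds the $L^1$ norm of this derivative by $R^{-k}\exp(\mu^2k^2R^2/2)$. Taking $R=1/(\mu\sqrt k)$ gives $(ek\mu^2)^{k/2}$. For $k\le(e\mu)^{-2}$, this is at most $e^{-k/2}$. ∎
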